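\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\disc}{disc}

\begin{document}

\title[]{The optimal discrepancy of random points\\ after deleting a few}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $D_{n,m}$ be the smallest Kolmogorov--Smirnov statistic that can be reached by deleting at most $m$ of $n$ independent uniform points in $[0,1]$. Bilyk and Steinerberger proved that $D_{n,m}\le 100\log(n)/m$ with high probability when $m\le 0.001n$. We determine the limit law of $D_{n,m}$ for all $m\le cn$, where $c<1$ is arbitrary. For example, if $m/\sqrt n\to\infty$ and $m=o(n/\log n)$, then
$$ 4m\,D_{n,m}-\log\frac{2m^2}{n}\qquad\mbox{converges to the Gumbel distribution.}$$
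We also show that seeing the whole sample in advance brings no asymptotic advantage. There is an online procedure which matches $D_{n,m}$, on the same sample, up to an error of smaller order than the fluctuations of $D_{n,m}$.
\end{abstract}
\maketitle

\section{Introduction and Results}
\subsection{Problem.}
Let $X=\{x_1,\dots,x_n\}$ consist of independent uniform points in $[0,1]$. For a finite set $Y\subset[0,1]$ we write $Y(x)=\#(Y\cap[0,x])$. Its Kolmogorov--Smirnov statistic, or star discrepancy, is
$$\disc(Y)=\sup_{0\le x\le 1}\left|\frac{Y(x)}{\#Y}-x\right|.$$
The best that can be done by deleting at most $m$ points is
$$D_{n,m}=\min\left\{\disc(Y):\ Y\subset X,\ \#Y\ge n-m\right\}.$$
For $m=0$, Kolmogorov's theorem gives the limit law of this quantity. Bilyk and Steinerberger \cite{BS} showed that, for $m\le 0.001n$,
\begin{equation}\label{e.BS}
D_{n,m}\le 100\,\frac{\log n}{m}\qquad\mbox{with high probability.}
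\end{equation}
They noted that the order is optimal when $m=0.001n$. Their construction is \textit{online}: it knows $n$ and $m$, and it irrevocably keeps or deletes $x_i$ before seeing $x_{i+1}$. This leaves two questions. How large is $D_{n,m}$, and how much is lost by working online?

\subsection{Results.}
For $1\le m<n$, let $a=a(n,m)$ be the positive solution of
$$a=n\left(1-e^{-a/(n-m)}\right).$$
It satisfies $m<a\le 2m$ and $a\ge 2m(1-m/n)$, so $a\sim 2m$ when $m=o(n)$.

\begin{thm}\label{t.off}
Fix $0<c<1$, let $m=m(n)\le cn$ and let $n\to\infty$.
\begin{enumerate}
\item If $m/\sqrt n\to\infty$, then for every $t\in\mathbb R$
\begin{equation}\label{e.gumbel}
\PP\left(2a\,D_{n,m}-\log\frac{a(a-m)}{n-m}\le t\right)\to e^{-e^{-t}}.
\end{equation}
\item If $m/\sqrt n\to s\in[0,\infty)$, then $\sqrt n\,D_{n,m}$ converges in law to
$$\max\left\{\frac12\sup_{x\le y}\big(B_s(y)-B_s(x)\big),\ \sup_y B_s(y),\ \sup_x\big(B_s(1)-B_s(x)\big)\right\},$$
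where $B_s(x)=B(x)-sx$ and $B$ is the Brownian bridge on $[0,1]$.
\end{enumerate}
Moreover, for all integers $1\le m<n$ and all $t>0$,
\begin{equation}\label{e.tail}
\PP\left(D_{n,m}>\frac ta+\frac1{2(n-m)}\right)\le 4e^{-t}+\frac{2+8m^2/(n-m)}{e^{2t}-1}.
\end{equation}
\end{thm}

In particular, if $m/\sqrt n\to\infty$ and $m=o(n)$, then in probability
$$D_{n,m}=\left(\frac14+o(1)\right)\frac{\log(m^2/n)}{m}.$$
Thus \eqref{e.BS} does not have the right order when $m=n^{1/2+o(1)}$. For instance, $m\sim\sqrt n\log n$ gives $D_{n,m}\sim\log\log(n)/(2m)$. For $m\sim n^{p}$ with $1/2<p<1$, the sharp constant in front of $\log(n)/m$ is $(2p-1)/4$. Deleting half of the points gives $D_{n,m}\sim 0.627\ldots\cdot\log(n)/n$. Polynomially small failure probabilities, as in \cite{BS}, follow from \eqref{e.tail} with $t=C\log n$.

The second result says that the optimum can be reached online, including its random lower-order term.

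\begin{thm}\label{t.on}
Fix $0<c<1$ and let $m=m(n)\le cn$. There is a randomized online procedure which never deletes more than $m$ points and whose output $Y\subset X$ satisfies
$$(m+\sqrt n)\,\big(\disc(Y)-D_{n,m}\big)\to0\qquad\mbox{in probability.}$$
In particular, both limit laws of Theorem \ref{t.off} hold for $\disc(Y)$.
\end{thm}

No rate of convergence is claimed here. As in \cite{BS}, the uniform distribution plays no special role.

\begin{corollary}
Both theorems hold for independent real random variables with a common continuous distribution function $F$, known to the procedure, if $\disc(Y)$ is replaced by $\sup_{x\in\mathbb R}|\#(Y\cap(-\infty,x])/\#Y-F(x)|$.
\end{corollary}
\begin{proof}
The points $F(x_i)$ are independent and uniform. Almost surely, the supremum equals $\disc(F(Y))$ for every nonempty $Y\subset X$.
\end{proof}

\subsection{Related results.}
The closest result is \eqref{e.BS}, which is still the bound quoted for this problem in \cite{SV3}. Online thinning goes back to Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{DFGR}. Their bound in $[0,1]^d$ was improved to $O(\log^{d+1}(n)/n)$ by Ezeunala, Jha and Jiang \cite{EJJ}. Cl\'ement, Doerr and Paquete \cite{CDP} study the choice of a best subset computationally. If points may be moved instead of deleted, the optimal order on the line is $1/m$, as shown by Smirnov and Vershynin \cite{SV1}.

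Smirnov and Vershynin also introduced a version in which two samples are thinned to resemble each other \cite{SV2}. In that version online decisions do have a price. Lei \cite{Lei} showed that on the line, with a small fixed fraction of deletions, the best final difference of counts has order $(\log\log n)^{3/2}$ online and order $1$ offline.

In statistics, the fractional version of deletion is called trimming. Its regularizing effect was studied, for a fixed fraction and in Wasserstein distance, in \cite{ABCM,BM}. Del Barrio, Inouzhe and Matr\'an \cite[Theorem 3.3]{BIM} solved the deterministic trimming problem for the Kolmogorov distance, and Lemma \ref{l.scan} below is an integer version of their formula. It leads to the maximum of a queue. Gumbel limits for such maxima are classical, both for fixed load (Iglehart \cite{Ig}, Karlin and Dembo \cite{KD}) and in heavy traffic (Glynn and Whitt \cite{GW}). Lemma \ref{l.tilt} uses the classical excursion method, and we prove it because we need uniformity in the load.

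The online procedure takes from \cite{BS} the idea of bins with a fixed capacity, controlled by the Dvoretzky--Kiefer--Wolfowitz inequality. Using late arrivals to correct earlier errors also appears in \cite{Lei}. The main new steps are the rounding argument in \S\ref{s.round} and the comparison with the offline optimum in \S\S\ref{s.guard}--\ref{s.fill}.

\section{Proof of Theorem \ref{t.off}}
Throughout, $k=n-m$, implicit constants depend only on $c$, and ``with high probability'' means with probability tending to $1$. There are three steps.
\begin{enumerate}
\item \textit{Scanning.} Up to an error of $1/2$, the quantity $kD_{n,m}$ is determined by the intervals in which the sample is most short of points.
\item \textit{Tilting.} An exponential change of measure gives the law of the largest shortage for a Poisson sample.
\item \textit{Rounding.} When $m\asymp n$, the error $1/2$ is as large as the fluctuations. We remove it by keeping slightly more than $k$ points.
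\end{enumerate}

\subsection{Scanning.}
For a finite set $\Pi\subset(0,1)$ and an integer $\kappa\ge1$, let
$$U(x)=U_\kappa(x)=\kappa x-\Pi(x).$$
With $x,y$ ranging over $[0,1]$, define
$$\Delta=\Delta_\kappa=\sup_{x\le y}\big(U(y)-U(x)\big),\qquad \Delta^-=\sup_yU(y),\qquad\Delta^+=\sup_x\big(U(1)-U(x)\big).$$

\begin{lemma}\label{l.scan}
Let $\#\Pi\ge\kappa$. Every $Y\subset\Pi$ with $\#Y\ge\kappa$ satisfies
$$\kappa\disc(Y)\ge\max\{\Delta/2,\Delta^-,\Delta^+\}.$$
Conversely, suppose that $h\ge\max\{\Delta^-,\Delta^+\}$ and
\begin{equation}\label{e.floor}
U(y)-h\le\lfloor U(x)+h\rfloor\qquad\mbox{for all }x\le y.
\end{equation}
Then some $Y\subset\Pi$ with $\#Y=\kappa$ has $\kappa\disc(Y)\le h$.
\end{lemma}
\begin{proof}
The function $f(x)=x-Y(x)/\#Y$ vanishes at $0$ and $1$, and for $x\le y$ we have $\kappa(f(y)-f(x))\ge U(y)-U(x)$. This gives the lower bound.

For the converse, scan $\Pi$ from left to right. Keep a point $x$ unless this would make $Y(x)>\min\{\kappa,\kappa x+h\}$. Then $Y(y)\le\min\{\kappa,\kappa y+h\}$ for all $y$. It remains to show that $\kappa y-Y(y)$ is at most $h$ for all $y$, and at most $0$ for $y=1$.

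If no point of $[0,y]$ was deleted, then $\kappa y-Y(y)=U(y)$ and both claims hold. Otherwise let $x\le y$ be the last deleted point, so that $Y(x)=\min\{\kappa,\lfloor\kappa x+h\rfloor\}$. If $Y(x)=\kappa$, we are done. If not, then
$$\kappa y-Y(y)=U(y)-\lfloor U(x)+h\rfloor.$$
This is at most $h$ by \eqref{e.floor}. For $y=1$ it is at most $0$, because $U(1)$ is an integer and $U(1)\le U(x)+h$.
\end{proof}

Inequality \eqref{e.floor} holds for every pair with $U(y)-U(x)\le2h-1$. Taking $\Pi=X$ and $\kappa=k$, we obtain
\begin{equation}\label{e.sandwich}
\max\left\{\frac\Delta2,\Delta^-,\Delta^+\right\}\le kD_{n,m}\le\max\left\{\frac{\Delta+1}2,\Delta^-,\Delta^+\right\}.
\end{equation}

\subsection{Tilting.}
Now let $\Pi$ be a Poisson process of intensity $\nu>\kappa$. Define $\theta=\theta(\nu,\kappa)>0$ and $A=A(\nu,\kappa)$ by
$$\frac\kappa\nu=\frac{1-e^{-\theta}}{\theta}=\int_0^1e^{-\theta s}\,ds,\qquad A=\theta(\kappa-\nu e^{-\theta})=\nu\int_0^\theta se^{-s}\,ds.$$
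Let $\theta_0,A_0$ be their values at $(n,k)$. Then $a=k\theta_0$ and $A_0=a(a-m)/k$. The bounds on $a$ stated in the introduction follow from
$$\max\{e^{-\theta},1-\theta/2\}<\int_0^1e^{-\theta s}\,ds\le\frac{1+e^{-\theta}}2.$$

When $m/\sqrt n\to\infty$ and $m\le cn$, we put
$$L=\log\frac{m^2}{n},\qquad r=\frac m{L^2},\qquad z_t=\frac{\log A_0+t}{\theta_0}.$$
Then $L\to\infty$ and $r/\sqrt n=e^{L/2}/L^2\to\infty$. Call the pair $(\nu,\kappa)$ \textit{close} if $|\nu-n|+|\kappa-k|\le3r$. For such a pair, $1-\kappa/\nu=(1+O(L^{-2}))\,m/n$. The function $\theta\mapsto1-\int_0^1e^{-\theta s}ds$ maps $[0,\infty)$ onto $[0,1)$ and has a positive derivative, also at $0$. Hence, for close pairs and fixed $t$,
\begin{equation}\label{e.close}
\theta=(1+O(L^{-2}))\,\theta_0\asymp\frac mn,\qquad A\sim A_0\asymp e^L,\qquad Ae^{-\theta z_t}\to e^{-t}.
\end{equation}

\begin{lemma}\label{l.tilt}
For all $\nu>\kappa$ and $z>0$,
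$$\PP(\Delta^\pm>z)\le e^{-\theta z},\qquad\PP(\Delta\ge z)\le\left(1+\frac{1+1/\theta}{\nu-\kappa}\right)\frac{A}{e^{\theta z}-1}.$$
For close pairs, $\PP(\Delta\le z_t)\to\exp(-e^{-t})$.
\end{lemma}
\begin{proof}
Extend $\Pi$ to $[0,\infty)$. The process $U$ has no upward jumps and tends to $-\infty$, and $e^{\theta U}$ is a martingale. By optional stopping, $\sup_{x\ge0}U(x)$ is exponential with rate $\theta$. This bounds $\Delta^-$, and reflection bounds $\Delta^+$.

Let $0<T_1<T_2<\cdots$ be the times at which $U$ jumps to a new minimum. They cut the path into independent, identically distributed excursions. The $j$th excursion lowers the minimum by some $\xi_j\in(0,1]$. By time reversal, $U(x)-\inf_{[0,x]}U$ has the law of $\sup_{[0,x]}U$. Hence, as $T\to\infty$,
$$\frac1T\,\EE\,\#\{j:T_j\le T\}=\frac\nu T\int_0^T\PP\Big(\sup_{[0,x]}U<1\Big)dx\to\nu(1-e^{-\theta})=\kappa\theta.$$
The elementary renewal theorem gives $\EE T_1=1/(\kappa\theta)$. Since $U(x)/x\to\kappa-\nu$, it follows that $\EE\xi_1=(\nu-\kappa)/(\kappa\theta)$.

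Let $p(z)$ be the probability that $U$ reaches $z$ before $T_1$. Tilting by $e^{\theta U}$ produces a measure $\widetilde\PP$ under which $\Pi$ has intensity $\nu e^{-\theta}<\kappa$, and under which this event has probability $e^{\theta z}p(z)$. We use the classical ruin formula \cite[Chapter IV]{AA}: a Poisson counting process of intensity $\nu'<\kappa$ never exceeds the line $\kappa x$ with probability $1-\nu'/\kappa$. Since $U\to+\infty$ under $\widetilde\PP$, the strong Markov property gives
$$\frac A{\kappa\theta}=\widetilde\PP(T_1=\infty)=e^{\theta z}p(z)\cdot\widetilde\PP(\inf U\ge-z).$$
The last factor lies in $[1-e^{-\theta z},1]$, because $e^{-\theta U}$ is a $\widetilde\PP$-martingale. Thus
\begin{equation}\label{e.p}
Ae^{-\theta z}\le\kappa\theta\,p(z)\le\frac{A}{e^{\theta z}-1}.
\end{equation}

Let $M=\#\{j:T_j\le1\}$, so that $\xi_1+\dots+\xi_M=-\inf_{[0,1]}U$. Then $\Delta$ lies between the largest height of the first $M$ excursions and that of the first $M+1$. By Wald's identity,
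$$\EE(M+1)\cdot\EE\xi_1\le1-\EE U(1)+\EE\Big(U(1)-\inf_{[0,1]}U\Big)\le1+\nu-\kappa+\frac1\theta.$$
Whether an excursion starts in $[0,1]$ depends only on the earlier ones. Therefore $\PP(\Delta\ge z)\le p(z)\,\EE(M+1)$, which gives the second inequality.

For close pairs, $\nu-\kappa\sim m$. Doob's inequality and $\sqrt n=o(m)$ show that $-\inf_{[0,1]}U\sim m$ in probability. For fixed $0<\eta<1$, a sum of $\lfloor(1\pm\eta)\kappa\theta\rfloor$ of the $\xi_j$ has mean $(1\pm\eta+o(1))m$ and variance $O(m)$. Hence $M\sim\kappa\theta$ in probability, and
$$(1-p(z))^{(1+\eta)\kappa\theta}-o(1)\le\PP(\Delta<z)\le(1-p(z))^{(1-\eta)\kappa\theta}+o(1).$$
By \eqref{e.close} and \eqref{e.p}, $\kappa\theta\,p(z_t)\to e^{-t}$. Let $\eta\to0$. The limit is continuous in $t$, so $<$ may be replaced by $\le$.
\end{proof}

\subsection{Rounding.}\label{s.round}
Let $D(\Pi)$ be the least discrepancy of a subset of $\Pi$ with at least $k$ points. Let $D'(\Pi)$ be the same minimum over subsets with between $k$ and $k+L$ points. An empty minimum is $\infty$.

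\begin{lemma}\label{l.round}
If $|\nu-n|\le2r$, then both $\PP(2kD(\Pi)\le z_t)$ and $\PP(2kD'(\Pi)\le z_t)$ tend to $\exp(-e^{-t})$.
\end{lemma}
\begin{proof}
Lemma \ref{l.scan} gives $\Delta_k\le2kD(\Pi)\le2kD'(\Pi)$. Fix $t$ and $0<\eta<1/2$, and put $z=z_t$ and $h=z/2+\eta$. By Lemma \ref{l.tilt} and $\theta_0=O(1)$, it suffices to prove that
$$\PP\big(\Delta_k\le z\ \mbox{ and }\ kD'(\Pi)>h\big)\to0.$$
We will apply Lemma \ref{l.scan} with $\kappa=k+j$ for a suitable integer $0\le j\le L$. Let $k^+=k+\lfloor L\rfloor$. The increments of $U_\kappa$ increase with $\kappa$. So by Lemma \ref{l.tilt} for $k^+$, with high probability $\#\Pi\ge\kappa$ and $\Delta^\pm\le h$ hold for all these $\kappa$. Call $(x,y]$ \textit{heavy} if $U_{k^+}(y)-U_{k^+}(x)>z-1$. Only the endpoints of heavy intervals can violate \eqref{e.floor}.

Cut $[0,1]$ into $Q=\lceil L^2\rceil$ equal pieces, and mark those that contain a heavy interval. The pieces are marked independently with a common probability $p$. Since $(1-p)^Q\ge\PP(\Delta_{k^+}\le z-1)$ is bounded away from $0$, the product $Qp$ is bounded. We claim that the following hold with high probability.
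\begin{enumerate}
\item[(i)] Every heavy interval lies in one piece.
\item[(ii)] No piece contains two disjoint heavy intervals.
\item[(iii)] If $v_1,\dots,v_s$ are the left endpoints of the marked pieces, then every point of $(\mathbb R/\mathbb Z)^s$ is at $\ell^\infty$-distance less than $\eta/2$ from $j(v_1,\dots,v_s)$ for some integer $0\le j\le L$.
\end{enumerate}
For (i), the largest increment of $U_{k^+}$ across a fixed point is dominated by the sum of two independent exponential variables of rate $\theta(\nu,k^+)$. It exceeds $z-1$ with probability $O_t(Le^{-L})$, and there are fewer than $Q$ cut points.

For (ii), apply the strong Markov property at the infimum of the right endpoints of the heavy intervals in a piece. This bounds the probability of failure by $Qp^2\to0$.

For (iii), the number of marked pieces is tight, so we may condition on its value $s$. The marked pieces then form a uniformly random $s$-subset. Listed in random order, their left endpoints converge in law to the uniform distribution on the torus. The points of the torus whose first $J$ multiples have the required property form an open set. By Kronecker's theorem, its measure tends to $1$ as $J\to\infty$. Since $L\to\infty$, (iii) follows.

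Assume (i)--(iii) and $\Delta_k\le z$. Let $u_i$ be the infimum of $U_k(x)$ over the heavy intervals $(x,y]$ in the $i$th marked piece. By (ii), each left endpoint of such an interval precedes each right endpoint. So all of them satisfy $U_k(x)\ge u_i$ and $U_k(y)\le u_i+z$. By (iii), there are $j\le L$ and integers $M_i$ with
$$|u_i+z/2+jv_i-M_i|<\eta/2\qquad\mbox{for all }i.$$
On the $i$th piece we have $0\le U_{k+j}-U_k-jv_i\le1/L$. For large $n$, every heavy interval $(x,y]$ in that piece therefore satisfies
$$U_{k+j}(y)-h\le M_i\le U_{k+j}(x)+h.$$
This is \eqref{e.floor}, and Lemma \ref{l.scan} gives $kD'(\Pi)\le h$.
\end{proof}

\subsection{Conclusion.}
Extend $x_1,\dots,x_n$ to an infinite independent sequence. Its first $N$ terms form a Poisson process when $N$ is an independent Poisson variable. With $\EE N=n\pm r$, we get processes $\Pi^\pm$ such that $\Pi^-\subset X\subset\Pi^+$ with high probability. On this event $D(\Pi^+)\le D_{n,m}\le D(\Pi^-)$, so Lemma \ref{l.round} gives \eqref{e.gumbel}.

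If $m/\sqrt n\to s$, then $(kx-X(x))/\sqrt n$ converges in law to $B_s$ by Donsker's theorem. The second limit law follows from \eqref{e.sandwich}.

For \eqref{e.tail}, take $\EE N=n$, so that $\PP(N\le n)\ge1/2$. Removing points can only increase $\Delta$ and $\Delta^\pm$, so their upper tails for $X$ are at most twice those for the Poisson process. By \eqref{e.sandwich}, the event in \eqref{e.tail} requires $\Delta>2t/\theta_0$ or $\max\{\Delta^-,\Delta^+\}>t/\theta_0$. It remains to apply Lemma \ref{l.tilt}, noting that $A_0\le\theta_0m$ and hence
$$\left(1+\frac{1+1/\theta_0}m\right)A_0\le1+2\theta_0m\le1+\frac{4m^2}k.$$
This proves Theorem \ref{t.off}.\qed

\section{Proof of Theorem \ref{t.on}}
Until \S\ref{s.end} we assume that $m/\sqrt n\to\infty$ and that $n$ is large. To match the optimum, the procedure has to spare the points of the sparsest intervals before it knows which intervals these are. There are again three steps.
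\begin{enumerate}
\item \textit{Binning.} We fill bins up to a fixed capacity and use an early batch of points to predict which bins will stay below capacity.
\item \textit{Guarding.} Around these bins we also keep a limited number of surplus points. As a result, no point is deleted from a short interval whose final shortage is nearly extremal.
\item \textit{Filling.} Shortly before the end, we compute the offline optimum for the points seen so far. We use the remaining points to reach that discrepancy.
\end{enumerate}

\subsection{Binning.}
Put
$$H=\frac L{\theta_0},\qquad\ell=L^5e^{-L},\qquad\nu=n-2r,\qquad\kappa=k-\left\lceil\frac H\ell\right\rceil,\qquad\tau=\frac{1-c}2.$$
Since $H/\ell\asymp m/L^4$, the pair $(\nu,\kappa)$ is close. Thus $\theta=\theta(\nu,\kappa)$ satisfies $\theta H=L+o(1)$.

Before it starts, the procedure draws three independent Poisson variables with means $\tau\nu$, $(1-\tau)\nu$ and $r$. With high probability their sum is at most $n$. They are the sizes of three consecutive batches of arrivals, called \textit{early}, \textit{middle} and \textit{reserve}. Any points after these batches are deleted. We analyze the batches as independent Poisson processes, taken from the infinite sequence. Let $\Pi$ be the union of the first two.

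Let $q=\lceil\sqrt L/\theta^2\rceil$ and $\sigma=\theta q$. Then
$$\theta\sigma=\frac{\sigma^2}q\asymp\sqrt L,\qquad\frac H\sigma\asymp\sqrt L.$$
Write $\kappa$ as a sum of integers $q_j\in[q,2q]$, and partition $[0,1]$ into \textit{bins} $J_j$ of lengths $q_j/\kappa\asymp\sqrt Le^{-L}$. Group consecutive bins into \textit{blocks} of length between $\ell$ and $3\ell$. A \textit{window} is the union of two adjacent blocks. There are at most $1/\ell$ windows, each has $O(L^5)$ bins, and every interval shorter than $\ell$ lies in one of them.

The first $q_j$ points of $\Pi$ to arrive in $J_j$ are called \textit{basic}, and the others \textit{surplus}. All basic points are kept. Let $N_j=\#(\Pi\cap J_j)$, let $N_j'$ be the number of early points in $J_j$, and let $d_j=\max\{q_j-N_j,0\}$.

Given all the $N_j$, the $q_j-d_j$ basic points of $J_j$ are independent and uniform in $J_j$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma} says that the counting function of $b$ such points differs somewhere from its mean by more than $s$ with probability at most $2e^{-2s^2/b}$. Take $s=\sqrt{2qL}=o(H)$ and sum over the $O(e^L)$ bins. With high probability, uniformly over all intervals $I$,
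\begin{equation}\label{e.basic}
\#\{\mbox{basic points in }I\}=\kappa|I|-\sum_jd_j\frac{|I\cap J_j|}{|J_j|}+o(H).
\end{equation}

The mean $\mu_j=\nu q_j/\kappa$ of $N_j$ satisfies $\theta q_j=\mu_j(1-e^{-\theta})$. Consequently there are $\alpha,\beta>0$, depending only on $c$, such that both
$$\mu_j-q_j=q_j\left(\frac\theta{1-e^{-\theta}}-1\right)\quad\mbox{and}\quad q_j-e^{-\theta}\mu_j=q_j\left(1-\frac\theta{e^\theta-1}\right)$$
lie in $[2\alpha\sigma,\beta\sigma/2]$. Also $\tau\mu_j\le2q_j/3$.

A bin is \textit{flagged} if $N_j'\le\tau q_j$. This is known once the early batch has arrived. A bin is \textit{regular} if $N_j'\le q_j$ and
$$\begin{cases}\alpha\sigma\le q_j-N_j\le\beta\sigma&\mbox{in case it is flagged,}\\ \alpha\sigma\le N_j-q_j\le\beta\sigma&\mbox{in case it is not.}\end{cases}$$
Put $w_j=0$ for regular bins and $w_j=\sigma+|N_j-q_j|$ for irregular ones. The next lemma shows that a window whose total shortage is close to $H$ has few irregular bins.

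\begin{lemma}\label{l.bin}
There is $\lambda>0$, depending only on $c$, with the following property. For each fixed $0<\delta<1/4$, with high probability every window $V$ satisfies
\begin{equation}\label{e.budget}
(1-\delta)\sum_{J_j\subset V}d_j+\lambda\sum_{J_j\subset V}w_j\le H.
\end{equation}
Also, with high probability $d_j=0$ for all bins of the first window.
\end{lemma}
\begin{proof}
Fix a bin, and let $\widetilde\PP$ be the probability measure with density $e^{\theta(q_j-N_j)}$. Under $\widetilde\PP$, the variables $N_j'$ and $N_j-N_j'$ are still independent and Poisson, with their means multiplied by $e^{-\theta}$.

Under either measure, the bin is regular whenever $N_j$ is within $\alpha\sigma$ of its mean and $N_j'$ is within $\tau\alpha\sigma$ of its mean. It is then unflagged under $\PP$ and flagged under $\widetilde\PP$. The means and $\sigma$ are $O(q)$, so by Chernoff's bound these two conditions fail with probability $O(e^{-c_1\sqrt L})$, where $c_1>0$ depends only on $c$. A union bound over $O(L^5)$ bins proves the last assertion.

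Under either measure, $w_j$ is at most $(1+\beta)\sigma$ plus the distance from $N_j$ to its mean. For $0<\lambda\le1$, the Poisson moment generating function therefore bounds the expectation of $e^{2\lambda\theta w_j}$ by $2e^{O(\lambda\sqrt L)}$. Fix $\lambda$ small enough. Using $e^{\theta d_j}\le1+e^{\theta(q_j-N_j)}$ and then Cauchy--Schwarz, we get
\begin{align*}
\EE\big[e^{\theta(d_j+\lambda w_j)};\mbox{irregular}\big]&\le\EE\big[e^{\lambda\theta w_j};\mbox{irregular}\big]+\widetilde\EE\big[e^{\lambda\theta w_j};\mbox{irregular}\big]\\
&=O\big(e^{-c_1\sqrt L/4}\big).
\end{align*}

Next, $\varphi(s)=\log\EE e^{s(q_j-N_j)}=sq_j-\mu_j(1-e^{-s})$ vanishes at $0$ and at $\theta$, and $\varphi''\gtrsim q$ in between. Hence, for some $c_2>0$,
$$\EE e^{(1-\delta)\theta d_j}\le1+e^{\varphi((1-\delta)\theta)}\le1+e^{-c_2\delta\sqrt L}.$$
Together, these bounds give $\EE e^{\theta((1-\delta)d_j+\lambda w_j)}\le1+o(L^{-5})$. The bins are independent. By Markov's inequality, \eqref{e.budget} fails for a given window with probability $O(e^{-\theta H})=O(e^{-L})$. There are at most $e^L/L^5$ windows.
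\end{proof}

\subsection{Guarding.}\label{s.guard}
Let $\delta>0$ be a small constant, chosen below in terms of $\alpha,\beta,\lambda$, and put
$$u=\left\lceil\left(\frac5\alpha+\frac3\lambda\right)\frac{\delta H}\sigma\right\rceil=O\left(\frac{\delta H}\sigma\right).$$
After the early batch, each window $V$ chooses a \textit{guarded interval} $\Gamma_V$. If $V$ has at most $2u$ flagged bins, then $\Gamma_V$ is empty. Otherwise, the \textit{core} of $V$ consists of the bins strictly between its $u$th flagged bin from the left and its $u$th flagged bin from the right. The two \textit{margins} consist of the next $3u$ bins on each side of the core, or fewer if $V$ ends first. The interval $\Gamma_V$ is the union of the core and the margins.

The window $V$ \textit{claims}, on arrival, every early surplus point in $V$ and every middle surplus point in $\Gamma_V$. It stops once it has claimed $\lfloor H/100\rfloor$ points. Windows act separately, so a point may be claimed twice. A surplus point is kept exactly when some window claims it. This is an online rule. Let $Z\subset\Pi$ be the set of all points kept from the first two batches.

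\begin{lemma}\label{l.guard}
If $\delta$ is small enough, then with high probability the following holds for every interval $I$ contained in a window. The shortage $\kappa|I|-\#(Z\cap I)$ is at most $2H$, and if it exceeds $(1-\delta)H$, then $Z\cap I=\Pi\cap I$.
\end{lemma}
\begin{proof}
Assume \eqref{e.basic} and \eqref{e.budget}, and let $I\subset V$. Let $d$ and $w$ be the sums of the $d_j$ and the $w_j$ over $V$. Let $d'$ be the sum of the $d_j$ over the bins of $V$ disjoint from $I$, and let $b$ be the number of surplus points in $Z\cap I$. Then
$$\kappa|I|-\#(Z\cap I)\le d-d'-b+o(H),\qquad d\le(1+2\delta)H.$$
This proves the first claim. Suppose now that the shortage exceeds $(1-\delta)H$. These inequalities and \eqref{e.budget} give
\begin{equation}\label{e.rigid}
d'+b\le4\delta H,\qquad d\ge(1-2\delta)H,\qquad w\le\frac{3\delta H}\lambda.
\end{equation}
In particular, $V$ has at most $w/\sigma<u$ irregular bins.

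\textit{The interval $I$ contains the core.} The number of flagged bins in $V$ is at least $(d-w)/(\beta\sigma)$. This exceeds $2u$ if $\delta$ is small, so the core is nonempty. The number of flagged bins of $V$ disjoint from $I$ is at most $d'/(\alpha\sigma)+w/\sigma<u$. Hence $I$ meets one of the $u$ leftmost flagged bins and one of the $u$ rightmost.

\textit{The window $V$ never stops claiming.} Early surplus points occur only in irregular bins. So every point claimed by $V$ lies in an irregular bin, in a regular bin of a margin, or in the core. The number of claimed points is therefore at most
$$w+6u\beta\sigma+b=O(\delta H).$$
For small $\delta$ this is less than $\lfloor H/100\rfloor$. Thus every point of $\Pi\cap\Gamma_V$ is kept.

\textit{The interval $I$ lies in $\Gamma_V$.} If not, then $I$ contains a full margin of $3u$ bins, since it contains the core and lies in $V$. At most $u$ of these bins are flagged and fewer than $u$ are irregular. Each of the others has at least $\alpha\sigma$ surplus points, all of them kept. This gives $b\ge u\alpha\sigma\ge5\delta H$, contradicting \eqref{e.rigid}.

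It follows that $Z\cap I=\Pi\cap I$.
\end{proof}

\subsection{Filling.}\label{s.fill}
After the middle batch, the procedure computes a set $Y^*\subset\Pi$ attaining $D'(\Pi)$. This set may contain points that have already been deleted, and it serves only for comparison. Put
$$k'=\#Y^*\in[k,k+L],\qquad h=k'\disc(Y^*),\qquad S(x)=k'x-Z(x).$$
Lemma \ref{l.round} shows that $2h/H\to1$ in probability. Split $[0,1]$ into $G=\lceil e^L/L^4\rceil$ equal \textit{cells}. With high probability the following hold.
\begin{enumerate}
\item[(a)] $S(1)\ge0$, and $S(x)-S(y)\le H/20$ whenever $x\le y$.
\item[(b)] If $0\le y-x\le2/G$, then $S(y)-S(x)\le3H$. If moreover $S(y)-S(x)>2h-1$, then $Z\cap(x,y]=\Pi\cap(x,y]$.
\item[(c)] $S\le h$ on the first cell.
\item[(d)] Every cell receives at least $4H$ reserve points.
\end{enumerate}
For (a), recall that $k'-\kappa\ge H/\ell$. We have $\#Z\le\kappa+H/(100\ell)\le k'$. An interval of length $s$ meets at most $s/\ell+3$ windows. By \eqref{e.basic}, the number of points of $Z$ in it is at most
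$$\kappa s+o(H)+\left(\frac s\ell+3\right)\frac H{100}\le k's+\frac H{20}.$$
In (b), the interval $(x,y]$ lies in a window, and $S(y)-S(x)$ exceeds its shortage by $(k'-\kappa)(y-x)=O(H/L)$. So Lemma \ref{l.guard} applies. In the same way, (c) follows from \eqref{e.basic} and the last assertion of Lemma \ref{l.bin}. For (d), the number of reserve points in a cell is Poisson with mean $r/G\asymp LH\gtrsim L^2$, and there are at most $e^L$ cells. Chernoff's bound suffices.

Assume (a)--(d), and define integers
$$R_0=0,\qquad R_i=\max\Big\{0,\max_{y\le(i+1)/G}\lceil S(y)-h\rceil\Big\}\quad(1\le i<G),\qquad R_G=S(1).$$
This sequence is nondecreasing, where the last step uses (a). Its increments are at most $4H$, by (b) and by $R_{G-1}\ge S(1)-h$. The procedure keeps the first $R_i-R_{i-1}$ reserve points in the $i$th cell, which is possible by (d). Its output $Y$ has $\#Z+S(1)=k'$ points.

We claim that $|Y(x)-k'x|\le h$ for all $x$. If $x$ lies in the $i$th cell, then
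$$R_{i-1}-S(x)\le Y(x)-k'x\le R_i-S(x).$$
The left side is at least $-h$, by (c) for $i=1$ and by the definition of $R_{i-1}$ for $i\ge2$.

If $R_i=0=S(0)$ or $i=G$, then the right side is at most $H/20\le h$ by (a). Otherwise $R_i=\lceil S(y)-h\rceil$ for some $y\le(i+1)/G$. If $S(y)-S(x)\le2h-1$, then $R_i-S(x)\le h$, as required. In the remaining case, (a) forces $x<y$, and (b) shows that $Z$ contains $Y^*\cap(x,y]$. Since $Y^*(y)$ is an integer and $Y^*(y)\ge k'y-h$, we obtain
$$R_i=\lceil k'y-h\rceil-Z(y)\le Y^*(y)-Z(y)\le Y^*(x)-Z(x)\le S(x)+h.$$
This proves the claim. Hence, with high probability,
\begin{equation}\label{e.match}
\#Y\ge n-m\qquad\mbox{and}\qquad\disc(Y)\le D'(\Pi).
\end{equation}

\subsection{Conclusion.}\label{s.end}
Whenever an instruction cannot be carried out, the procedure decides arbitrarily. We add one overriding rule: after $m$ deletions, every further point is kept. This changes nothing on the event where \eqref{e.match} was established, and it ensures that $\disc(Y)\ge D_{n,m}$ always. By \eqref{e.gumbel}, \eqref{e.match} and Lemma \ref{l.round}, both
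$$W_n=2aD_{n,m}-\log A_0\qquad\mbox{and}\qquad W_n'=2a\disc(Y)-\log A_0$$
converge to the Gumbel law. The nonnegative variable $\arctan W_n'-\arctan W_n$ therefore has mean tending to $0$. By tightness, $W_n'-W_n\to0$ in probability. Since $a>m$, this proves the theorem when $m/\sqrt n\to\infty$. We use this procedure when $m>n^{0.51}$.

For $m\le n^{0.51}$ a simpler procedure works. Let $b=\lfloor n^{3/4}\rfloor$, keep the set $X'$ of the first $n-b$ points, and split $[0,1]$ into $\lceil n^{1/8}\rceil$ equal cells. Put
$$U(x)=kx-X(x),\qquad U'(x)=(k-b)x-X'(x).$$
Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$. With high probability, $\sup|U-U'|$ and the oscillation of $U$ on each cell are $O(n^{0.45})$, and each cell receives at least $m$ of the last $b$ points.

The procedure computes a set $E'\subset X'$ of exactly $m$ points whose removal minimizes the discrepancy of $X'\setminus E'$. By Lemma \ref{l.scan} for $X'$ and the lower bound in \eqref{e.sandwich},
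$$\sup_x|U'(x)+E'(x)|\le kD_{n,m}+O(n^{0.45}).$$
From the last $b$ arrivals it then deletes, in each cell, as many points as $E'$ has there. The deleted set $E$ satisfies $E(x)=E'(x)$ at the endpoints of the cells. So at these endpoints, $kx-Y(x)=U(x)+E(x)$ is at most $kD_{n,m}+O(n^{0.45})$ in absolute value. The same holds inside the cells, because $E(x)$ is monotone and $U$ oscillates by $O(n^{0.45})$. Hence, with high probability,
$$0\le\disc(Y)-D_{n,m}=O(n^{-0.55})=o\left(\frac1{m+\sqrt n}\right).$$
This proves Theorem \ref{t.on}.\qed

\medskip
\textbf{Remark.} The leading term is also determined when $m/n\to1$. Every subset of $X$ has discrepancy at least half of the longest gap of $X$, and this gap is asymptotic to $\log(n)/n$ in probability \cite{Ho}. On the other hand, $D_{n,m}$ is nonincreasing in $m$, and $a/n\to1$ as $m/n\to1$. Letting $c\to1$ in Theorem \ref{t.off} gives $D_{n,m}\sim\log(n)/(2n)$ in probability. This is the least discrepancy of any nonempty subset of the sample. We do not claim a limit law in this range.

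\end{document}
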